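# State Complexity of Supremal Controllable Fuzzy Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Ying generate the supremal controllable fuzzy sublanguage with at most $nm$ states when the specification and the plant are deterministic max-min automata with $n$ and $m$ states. We determine the cost of dropping determinism. The legal behavior is the intersection of the two generated languages, and the resulting automaton may be nondeterministic. Over unrestricted event sets and grades, the worst case for a deterministic plant is $(\Theta(\sqrt n))^{(2m-1)2^{n-1}}$ states. It is doubly exponential even for a one-state plant whose language contains that of the specification, although each level cut then needs only $2^{O(n^2)}$ states. For a deterministic specification, the worst case is $(nm)^{(1+o(1))m}$ as $m\to\infty$. If both automata may be nondeterministic and use $k$ positive grades, it is $\Theta(k^{n+m-3})$ for fixed $n,m\ge2$, and hence is unbounded already for two states each. With two controllable events, one uncontrollable event, and $N$ states in each automaton, the worst case is $2^{\Theta(N\log N)}$.

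## I. Introduction

A discrete event system (DES) changes its state when events occur, and its behavior is the set of event strings that it can produce. In the theory of Ramadge and Wonham [1], a supervisor keeps this behavior legal by disabling controllable events. The most permissive behavior obtainable in this way is the supremal controllable sublanguage of the legal language. Constructing an automaton for it is the basic synthesis task of the theory.

Lin and Ying [2] introduced fuzzy DES to describe systems with vague states and transitions. Cao and Ying [3] developed supervisory control for fuzzy DES modelled by max-min automata, in which one event may lead to several states with different grades. They showed that a fuzzy language $\mathcal K$ has a supremal controllable sublanguage $\mathcal K^\uparrow$ and an infimal controllable superlanguage $\mathcal K^\downarrow$, and gave an algorithm for each. For a specification $H$ with $n$ states and a plant $G$ with $m$ states, their automaton for $\mathcal K^\downarrow$ has at most $(n+1)m$ states. Their automaton for $\mathcal K^\uparrow$ has at most $nm$ states, but it is built under the simplifying assumption that $H$ and $G$ are deterministic.

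Our purpose is to find out how far the latter result extends. We put $\mathcal K=\mathcal L(H)\cap\mathcal L(G)$ and count the states of a smallest fuzzy automaton, deterministic or not, that generates $\mathcal K^\uparrow$. For crisp automata, $2^{n+m}$ states always suffice. For fuzzy automata we obtain the following worst cases. The event set is unrestricted in 1)–3), and the grades are unrestricted in 1), 2), and 4).

1. If $G$ is deterministic, the worst case is $(\Theta(\sqrt n))^{(2m-1)2^{n-1}}$ as $n\to\infty$, uniformly in $m$.
2. If $H$ is deterministic, it is $(nm)^{(1+o(1))m}$ as $m\to\infty$, uniformly in $n$.
3. If neither is required to be deterministic and there are $k$ positive grades, it is $\Theta(k^{n+m-3})$ for all fixed $n,m\ge2$.
4. With two controllable events, one uncontrollable event, and $N$ states in each automaton, it is $2^{\Theta(N\log N)}$.

Thus determinism of either automaton gives a bound in terms of $n$ and $m$ alone, and without it there is no such bound. We call $(H,G)$ *nested* if $\mathcal L(H)\subseteq\mathcal L(G)$, as is assumed in [3]. Our upper bounds do not need this hypothesis. Our examples satisfy it in 2)–4), and in 1) for $m=1$.

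Some earlier work should be compared with ours. Qiu [4] tests a version of fuzzy controllability by enumerating reachable fuzzy states. Schmidt and Boutalis [5] give synthesis algorithms for a model with fuzzy states, transitions, and controllability. We know of no earlier lower bound on the size of $\mathcal K^\uparrow$ that exploits fuzziness. For crisp DES, Masopust [6] proves an exponential lower bound for infimal observable superlanguages. He also shows that the supremal prefix-closed sublanguage of the language of a nondeterministic automaton may need superpolynomially many states.

The closest work on graded automata is that of Kupferman and Lustig [7]. They show that the cost of determinizing a lattice automaton depends on the number of truth values, whereas the cost of complementing it does not. A lower bound for determinization does not apply here, since our output may be nondeterministic. Result 3) shows that, in contrast to complementation, nondeterministic output cannot remove the dependence on the number of grades. Our proofs use a graded form of the fooling set method [8], [9], and large alphabets in the manner of the full automata technique [10].

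Section II fixes notation and gives two tools for lower bounds. Section III constructs an automaton for $\mathcal K^\uparrow$ from which the upper bounds in 1)–3) follow. Sections IV and V treat deterministic plants and deterministic specifications, respectively. Section VI treats the general case, and Section VII concludes.

## II. Preliminaries

We first recall the model of [3], and then prepare the lower bound arguments.

### A. Fuzzy Discrete Event Systems

The finite event set $E$ is partitioned into the controllable events $E_c$ and the uncontrollable events $E_{uc}$. We write $t\le s$ if $t$ is a prefix of $s$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and they act entrywise on vectors.

A *fuzzy automaton* $G=(Q,E,\delta,q_0)$ has a finite state set $Q$, an initial state $q_0$, and transition grades $\delta:Q\times E\times Q\to[0,1]$. The grade of a path is its least transition grade, and the empty path has grade $1$. Let $\delta(q,s,q')$ be the greatest grade of a path from $q$ to $q'$ labelled $s$, or $0$ if there is none. The generated language is $\mathcal L(G)(s)=\bigvee_q\delta(q_0,s,q)$. The automaton is *deterministic* if, for all $q$ and $a$, at most one $q'$ has $\delta(q,a,q')>0$. We permit inaccessible states, so that an automaton can be padded to any larger number of states.

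A *fuzzy language* is either the zero function $\mathcal O$ or a function $\mathcal M:E^*\to[0,1]$ with $\mathcal M(\epsilon)=1$ and $\mathcal M(t)\ge\mathcal M(s)$ for $t\le s$. Let $\operatorname{size}(\mathcal M)$ be the least number of states of a fuzzy automaton generating $\mathcal M$, with $\operatorname{size}(\mathcal O)=0$.

Throughout, the plant $G=(Q,E,\delta,q_0)$ has $m$ states and the specification $H=(P,E,\delta_H,p_0)$ has $n$ states. Put
$$\mathcal L=\mathcal L(G),\qquad \mathcal H=\mathcal L(H),\qquad \mathcal K=\mathcal H\wedge\mathcal L .$$
Let $V$ consist of $0$, $1$, and all transition grades of $H$ and $G$, and let $k=|V|-1$. We write
$$x_s(p)=\delta_H(p_0,s,p),\qquad y_s(q)=\delta(q_0,s,q),$$
$$h(p,s)=\bigvee_{p'}\delta_H(p,s,p'),\qquad \ell(q,s)=\bigvee_{q'}\delta(q,s,q').$$
For $x\in V^P$ let $(x\circ a)(p')=\bigvee_p\bigl(x(p)\wedge\delta_H(p,a,p')\bigr)$, and define $y\circ a$ for $y\in V^Q$ in the same way. Then $x_{sa}=x_s\circ a$ and $y_{sa}=y_s\circ a$.

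A fuzzy language $\mathcal M\subseteq\mathcal L$ is *controllable* if $\mathcal M(su)=\mathcal M(s)\wedge\mathcal L(su)$ for all $s\in E^*$ and $u\in E_{uc}$ [3, Proposition 4]. The largest controllable fuzzy language contained in $\mathcal K$ is $\mathcal K^\uparrow$. The next statement recasts the description of $\mathcal K^\uparrow$ in [3, Theorem 2].

**Proposition 1.** *We have $\mathcal K^\uparrow\ne\mathcal O$ if and only if $\mathcal H(\mu)\ge\mathcal L(\mu)$ for all $\mu\in E_{uc}^*$. In that case, for $\alpha\in(0,1]$, we have $\mathcal K^\uparrow(s)\ge\alpha$ if and only if $\mathcal L(s)\ge\alpha$ and*
$$\mathcal H(t\mu)\ge\alpha\wedge\mathcal L(t\mu)\qquad\text{for all }t\le s,\ \mu\in E_{uc}^*.\tag{1}$$

*Proof.* Let $\beta\to\gamma$ be $1$ if $\beta\le\gamma$, and $\gamma$ otherwise. Then $\alpha\le(\beta\to\gamma)$ if and only if $\alpha\wedge\beta\le\gamma$. Define
$$\psi(t)=\mathcal L(t)\wedge\bigwedge_{\mu\in E_{uc}^*}\bigl(\mathcal L(t\mu)\to\mathcal H(t\mu)\bigr),\qquad \mathcal J(s)=\bigwedge_{t\le s}\psi(t).$$
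Taking $t=s$ and $\mu=\epsilon$ shows that $\mathcal J\subseteq\mathcal K$. Clearly $\mathcal J$ does not increase when a string is extended. For $u\in E_{uc}$, the same strings $t\mu$ occur in $\mathcal J(su)$ and in $\mathcal J(s)$, so $\mathcal J(su)=\mathcal J(s)\wedge\mathcal L(su)$.

If $\mathcal M\subseteq\mathcal K$ is controllable, $t\le s$, and $\mu\in E_{uc}^*$, then
$$\mathcal M(s)\wedge\mathcal L(t\mu)\le\mathcal M(t)\wedge\mathcal L(t\mu)=\mathcal M(t\mu)\le\mathcal H(t\mu).$$
Hence $\mathcal M\subseteq\mathcal J$. It follows that $\mathcal K^\uparrow=\mathcal J$ if $\mathcal J(\epsilon)=1$, and $\mathcal K^\uparrow=\mathcal O$ otherwise. ∎

In particular, $\mathcal K^\uparrow$ takes its values in $V$. Enumerating fuzzy states gives a first upper bound.

**Corollary 1.** $\operatorname{size}(\mathcal K^\uparrow)\le(k+1)^{n+m}$.

*Proof.* Suppose that $\mathcal K^\uparrow\neq\mathcal O$. The value $\psi(t)$ depends only on $(x_t,y_t)$. Take these pairs as states, and give the $a$-transition from $(x_t,y_t)$ to $(x_{ta},y_{ta})$ the grade $\psi(ta)$. This automaton generates $\mathcal J$. ∎

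### B. Tools for Lower Bounds

In the following form of the fooling set lemma, each pair of strings has its own level.

**Lemma 1.** *Let $s_i,v_i\in E^*$ and $\alpha_i>0$, for $i\in I$, satisfy $\mathcal M(s_iv_i)\ge\alpha_i$ and*
$$\mathcal M(s_iv_j)\wedge\mathcal M(s_jv_i)<\alpha_i\wedge\alpha_j\qquad(i\ne j).$$
*Then $\operatorname{size}(\mathcal M)\ge|I|$. In particular, this holds if $I$ is partially ordered and $\mathcal M(s_iv_j)=1$ exactly when $j\preceq i$.*

*Proof.* In an automaton generating $\mathcal M$, choose for each $i$ a path from the initial state with label $s_iv_i$ and grade at least $\alpha_i$. Suppose that the paths for $i\neq j$ are in the same state after $s_i$ and $s_j$, respectively. Exchanging their second parts gives both $s_iv_j$ and $s_jv_i$ a grade of at least $\alpha_i\wedge\alpha_j$, a contradiction. ∎

Call $(H,G)$ *restarting* if every uncontrollable transition of positive grade, in either automaton, ends in the initial state, and $\mathcal H(u)\ge\mathcal L(u)$ for all $u\in E_{uc}$.

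**Lemma 2.** *If $(H,G)$ is restarting and $\mathcal K(s)=1$, then $\mathcal K^\uparrow(s)\ge\alpha$ if and only if*
$$\mathcal H(tu)\ge\alpha\wedge\mathcal L(tu)\qquad\text{for all }t\le s,\ u\in E_{uc}.\tag{2}$$

*Proof.* For $u\in E_{uc}$ we have $\mathcal H(tu\mu)=\mathcal H(tu)\wedge\mathcal H(\mu)$, and likewise for $\mathcal L$. By induction, $\mathcal H(\mu)\ge\mathcal L(\mu)$ on $E_{uc}^*$, so $\mathcal K^\uparrow\ne\mathcal O$. The same identities show that (2) implies (1) for nonempty $\mu$. For $\mu=\epsilon$, (1) holds because $\mathcal H(t)=1$. Conversely, (2) is a special case of (1). ∎

## III. A Generator for the Supremal Sublanguage

In this section we reduce (1) to finitely many tests and build an automaton that verifies them. Here, and in all proofs of upper bounds, we assume that $\mathcal K^\uparrow\neq\mathcal O$.

**Definition 1.** A *test* is a pair $\tau=(Z,q)$ with $Z\subseteq P$ and $q\in Q$. It is *active* at $\beta\in V\setminus\{0\}$ if some $\mu\in E_{uc}^*$ satisfies $\ell(q,\mu)\ge\beta$ and $h(p,\mu)<\beta$ for all $p\in Z$. For $\gamma\in V$, let $b_\tau(\gamma)$ be the greatest $\beta\le\gamma$ at which $\tau$ is active, or $0$ if there is none. For $x\in V^P$, put $x[\tau]=\bigvee_{p\notin Z}x(p)$, which is $0$ if $Z=P$.

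Note that $b_{(Z,q)}(\gamma)$ is nondecreasing in $\gamma$ and nonincreasing in $Z$.

**Lemma 3.** *For $\alpha\in V\setminus\{0\}$, we have $\mathcal K^\uparrow(s)\ge\alpha$ if and only if $\mathcal L(s)\ge\alpha$ and*
$$x_t[\tau]\ge b_\tau\bigl(\alpha\wedge y_t(q)\bigr)\qquad\text{for all }t\le s,\ \tau=(Z,q).\tag{3}$$

*Proof.* Suppose that (1) fails for $t$ and $\mu$, and put $\beta=\alpha\wedge\mathcal L(t\mu)>\mathcal H(t\mu)$. Choose $q$ with $y_t(q)\wedge\ell(q,\mu)\ge\beta$, and let $Z=\{p:h(p,\mu)<\beta\}$. The test $(Z,q)$ is active at $\beta\le\alpha\wedge y_t(q)$. Every $p\notin Z$ has $x_t(p)<\beta$, because $\mathcal H(t\mu)<\beta$. So (3) fails.

Conversely, suppose that $x_t[\tau]<\beta=b_\tau(\alpha\wedge y_t(q))$. Let $\mu$ witness that $\tau$ is active at $\beta$. Then $\mathcal H(t\mu)<\beta\le\alpha\wedge\mathcal L(t\mu)$, so (1) fails. ∎

We now define a fuzzy automaton $A$. Its states are the tuples $(r,\xi,\eta,Y)$, where $r\in Q$, $\xi\in V^P$, $\eta\in V^Q$, and $Y$ assigns a set $Y_\tau\subseteq P$ to each test. The initial state has $r=q_0$, $\xi=x_\epsilon$, $\eta=y_\epsilon$, and $Y_\tau=\{p_0\}$ for all $\tau$. Informally, $\xi$ bounds $x_t$ from below, $\eta$ bounds $y_t$ from above, and $Y_\tau$ follows $H$ at the level $b_\tau(\alpha)$ without storing that level.

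For $\alpha\in V\setminus\{0\}$, an $a$-transition from $(r,\xi,\eta,Y)$ to $(r',\xi',\eta',Y')$ is *$\alpha$-valid* if the following hold.

- **V1)** $\delta(r,a,r')\ge\alpha$.
- **V2)** $\alpha\wedge\xi'\le\xi\circ a$ and $\alpha\wedge(\eta\circ a)\le\eta'$.
- **V3)** For each $\tau$ and $p'\in Y'_\tau$, some $p\in Y_\tau$ has $\delta_H(p,a,p')\ge b_\tau(\alpha)$.
- **V4)** For each $\tau=(Z,q)$, we have $b_\tau(\alpha)=0$, or $Y'_\tau\not\subseteq Z$, or $\xi'[\tau]\ge b_\tau(\eta'(q))$.

Each condition persists when $\alpha$ decreases. The grade of the transition is the greatest $\alpha$ for which it is valid, or $0$ if there is none. Grading transitions between sets of states in this way is in the spirit of the complementation construction of [7].

**Lemma 4.** *Let $S$ be a set of states of $A$. Suppose that, whenever $\alpha=\mathcal K^\uparrow(s)>0$, there is a path of $\alpha$-valid transitions from the initial state, labelled $s$, whose states after the first lie in $S$. Then $\operatorname{size}(\mathcal K^\uparrow)\le|S|+1$.*

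*Proof.* The restriction of $A$ to $S$ and the initial state generates a language containing $\mathcal K^\uparrow$. It remains to show that $\mathcal L(A)\subseteq\mathcal K^\uparrow$.

Take a path from the initial state with label $s$ and grade $\alpha>0$. By induction using V1)–V3), its state after $t\le s$ satisfies
$$y_t(r)\ge\alpha,\qquad\alpha\wedge\xi\le x_t,\qquad\alpha\wedge y_t\le\eta,\qquad x_t(p)\ge b_\tau(\alpha)\ \ (p\in Y_\tau).$$
In particular $\mathcal L(s)\ge\alpha$. For $t=\epsilon$, (3) holds because $\mathcal K^\uparrow(\epsilon)=1$. For $t\ne\epsilon$, either of the first two alternatives of V4) gives $x_t[\tau]\ge b_\tau(\alpha)$. The third gives
$$x_t[\tau]\ge\alpha\wedge b_\tau(\eta(q))\ge b_\tau(\alpha\wedge y_t(q)).$$
So (3) holds in all cases, and $\mathcal K^\uparrow(s)\ge\alpha$. ∎

To apply Lemma 4, fix $s$ with $\alpha=\mathcal K^\uparrow(s)>0$. Choose a path of $G$ from $q_0$ with label $s$ and grade at least $\alpha$, and let $r_t$ be its state after $t\le s$. Put
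$$Y^\epsilon_\tau=\{p_0\},\qquad Y^t_\tau=\{p:x_t(p)\ge b_\tau(\alpha)\}\quad(t\ne\epsilon).$$
We keep this notation in the proofs of the upper bounds.

**Lemma 5.** *The components $r_t$ and $Y^t$ satisfy V1) and V3) along $s$. If $\epsilon\ne t\le s$ and $y_t(q)\ge\alpha$, then every test $\tau=(Z,q)$ has $b_\tau(\alpha)=0$ or $Y^t_\tau\not\subseteq Z$.*

*Proof.* V1) is clear. If $b_\tau(\alpha)>0$, then V3) follows from $x_{ta}=x_t\circ a$. If $b_\tau(\alpha)=0$, it holds because $Y^t_\tau$ is nonempty. The last assertion follows from (3). ∎

## IV. Deterministic Plants

This section determines the worst case when only the plant is deterministic. Let $f_{\rm pl}(n,m)$ be the supremum of $\operatorname{size}(\mathcal K^\uparrow)$ over such pairs, with arbitrary events and grades. Put $P_{q_0}=P\setminus\{p_0\}$ and $P_q=P$ for $q\ne q_0$, and let
$$T=\sum_{q\in Q}2^{|P_q|}=(2m-1)2^{n-1}.$$
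Both bounds come from counting monotone functions on the subsets of $P_q$.

**Lemma 6.** *There is an absolute constant $C_2$ such that $f_{\rm pl}(n,m)\le(C_2\sqrt n)^T$ for all $n\ge2$ and $m\ge1$.*

*Proof.* Use the states $(r_t,0,\eta_t,Y^t)$, where $\eta_t$ is the indicator vector of $r_t$. Condition V2) holds because $G$ is deterministic. For a test $(Z,q)$, condition V4) holds by Lemma 5 if $q=r_t$, and by $b_\tau(0)=0$ otherwise. By Lemma 4, it suffices to count the families $Y^t$ that arise over all $s$ and $t\neq\epsilon$.

Order $P$ by nonincreasing $x_t$. Every $Y^t_\tau$ is an initial segment of this ordering, so $Y^t$ is determined by the ordering and the numbers $|Y^t_\tau|$. A test $(Z,q_0)$ with $p_0\in Z$ is never active, since $\mathcal H\ge\mathcal L$ on $E_{uc}^*$. For such a test $Y^t_\tau=P$. The remaining numbers form, for each $q$, a nondecreasing map $Z\mapsto|Y^t_{(Z,q)}|$ from the subsets of $P_q$ to $\{0,\dots,n\}$.

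Let $N=|P_q|$. The subsets of an $N$-element set can be partitioned into $W=\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$ chains [11]. If these have $l_1,\dots,l_W$ elements, the number of nondecreasing maps is at most
$$\prod_{i=1}^W\binom{l_i+n}{l_i}\le\binom{2^N+nW}{2^N}\le\Bigl(e\bigl(1+n/\sqrt N\bigr)\Bigr)^{2^N}.$$
Since $N\ge n-1$, we get $f_{\rm pl}(n,m)\le1+m\,n!\,(O(\sqrt n))^T$. Finally, $m\,n!=2^{O(T)}$. ∎

For the lower bound, let $n\ge6$, $P=\{0,\dots,n-1\}$, $p_0=0$, and $g=\lfloor n/3\rfloor$. Define
$$\mathcal T=\{(Z,q):q\in Q,\ Z\subseteq P_q,\ 1\le|Z|\le n-g\}.$$
A *pattern* is a map $c:\mathcal T\to\{1,\dots,g\}$ such that $c(Z,q)\ge c(Z',q)$ whenever $Z\subseteq Z'$. Let $D$ be the number of patterns.

**Lemma 7.** *There is an absolute constant $C_1>0$ such that $D\ge(C_1\sqrt n)^T$ for all sufficiently large $n$ and all $m\geq 1$.*

*Proof.* Fix $q$, and put $N=|P_q|$ and $\pi_l=\binom Nl2^{-N}$. For $1\le l\le n-g$, choose an interval $I_l\subseteq\{1,\dots,g\}$ of $1+\lfloor(g-1)\pi_l\rfloor$ integers, with $\max I_{l+1}=\min I_l$. This is possible because $\sum_l(|I_l|-1)\le g-1$. Any choice of values $c(Z,q)\in I_{|Z|}$ has the required monotonicity.

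For $l=0$ and for $l>n-g$, the probability $\pi_l$ is exponentially small in $n$, so $(g-1)\pi_l\le1$ for large $n$. The natural logarithm of the number of choices is therefore at least
$$\sum_{l=0}^N\binom Nl\ln\bigl((g-1)\pi_l\bigr)=2^N\Bigl(\ln(g-1)+\sum_l\pi_l\ln\pi_l\Bigr).$$
Apply Gibbs' inequality with the weights $e^{-|l-N/2|/\sqrt N}$, whose sum is $O(\sqrt N)$. Since $\pi$ has variance $N/4$, we obtain
$$-\sum_l\pi_l\ln\pi_l\le\ln O(\sqrt N)+\sum_l\pi_l\frac{|l-N/2|}{\sqrt N}\le\tfrac12\ln N+O(1).$$
So there are at least $(C_1\sqrt n)^{2^N}$ choices for $q$. The choices for different $q$ are independent. ∎

The next lemma is the main construction. Each pattern receives its own block of grades. A single automaton must serve all blocks at once, and we show that it needs a different state for each of them.

**Lemma 8.** *There is a pair $(H,G)$ with $n$ and $m$ states such that $G$ is deterministic and $\operatorname{size}(\mathcal K^\uparrow)\ge D$. For $m=1$ the pair is nested.*

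*Proof.* List the patterns as $c_1,\dots,c_D$ in nonincreasing order of $\sum_\tau c(\tau)$. Then
$$i<i'\quad\Longrightarrow\quad c_{i'}(\tau)<c_i(\tau)\ \text{ for some }\tau\in\mathcal T.\tag{4}$$
Put $k=gD$. For $1\le i\le D$ and $1\le j\le g$, let
$$\beta(i,j)=\frac{(i-1)g+j}{k},\qquad\alpha_i=\beta(i,g).$$

*Step 1: The automata.* There are three kinds of events. Transitions that are not listed have grade $0$.

- For each $i$ there is a controllable event $a_i$. In $H$ it leads from $0$ to $0$ with grade $1$, and from $0$ to $j$ with grade $\beta(i,j)$ for $1\le j\le g$. In $G$ it leads from every state to $q_0$ with grade $1$.
- For each map $\sigma:P\to P$ and each $q\in Q$ there is a controllable event $\langle\sigma,q\rangle$. In $H$ it leads from $\sigma(p)$ to $p$ with grade $1$ for each $p$, so it replaces $x(p)$ by $x(\sigma(p))$. In $G$ it leads from every state to $q$ with grade $1$.
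- For each $i$ and each $\tau=(Z,q)\in\mathcal T$ there is an uncontrollable event $u_{i,\tau}$, whose *level* is $\beta=\beta(i,c_i(\tau))$. In $G$ it leads from $q$ to $q_0$ with grade $\beta$. In $H$ it leads from $p$ to $0$ with grade $\beta$ if $p\notin Z$, and with grade $\beta-1/k$ if $p\in Z$.

The plant is deterministic. The pair is restarting, because $0\notin Z$ when $q=q_0$. If $m=1$, the loop of each event in $G$ has a grade at least that of every transition on that event in $H$. So the pair is then nested.

Suppose that a string $t$ leads $G$ to $q$ with grade $1$, and that $x_t$ has an entry $1$. Inequality (2) is trivial for the events whose test has a plant state other than $q$. Consider $u=u_{i,\tau}$ with $\tau=(Z,q)$ and level $\beta$. Then $\mathcal L(tu)=\beta$. Moreover, $\mathcal H(tu)$ is $\beta$ if $x_t[\tau]\ge\beta$, and is $\beta-1/k$ otherwise. Hence, for $\alpha\in V$,
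$$\mathcal H(tu)<\alpha\wedge\mathcal L(tu)\quad\Longleftrightarrow\quad x_t[\tau]<\beta\le\alpha.\tag{5}$$

*Step 2: The strings.* Let $\tau=(Z,q)\in\mathcal T$ and $1\le j\le g$. Choose $z_0\in Z$ and distinct $z_1,\dots,z_j\in P\setminus Z$, which is possible since $1\le|Z|\le n-g$. Define two maps on $P$:

- $\sigma$ sends $Z$ to $0$, sends $z_l$ to $l$ for $1\le l\le j$, and sends all other states to $j$;
- $\sigma'$ sends $l$ to $z_l$ for $0\le l\le j$, and sends all other states to $z_0$.

Let $w(\tau,j)=\langle\sigma,q\rangle\langle\sigma',q_0\rangle$. This string leaves the entries $x(0),\dots,x(j)$ unchanged. Let $v_i$ be the concatenation of the strings $w(\tau,c_i(\tau))$ over all $\tau\in\mathcal T$, in nonincreasing order of $c_i(\tau)$.

Consider $a_iv_{i'}$ for arbitrary $i$ and $i'$. Because of the chosen order, both before and after each factor $w(\tau,j)$ the plant is in $q_0$, and
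$$x(0)=1,\qquad x(l)=\beta(i,l)\quad(1\le l\le j).$$
In particular $\mathcal K(a_iv_{i'})=1$. No violation (5) occurs at these prefixes, since $x[\tau']=1$ for every $\tau'=(Z',q_0)\in\mathcal T$.

In the middle of the factor $w(\tau,j)$, where $\tau=(Z,q)$, the plant is in $q$ and the vector $x$ has three properties:

(i) $x(p)=1$ for all $p\in Z$;

(ii) $x[\tau]=\beta(i,j)$;

(iii) only $j-1$ entries of $x$ are less than $\beta(i,j)$.

*Step 3: $\mathcal K^\uparrow(a_iv_i)\ge\alpha_i$.* Consider the middle of $w(\tau,j)$, where $\tau=(Z,q)$ and $j=c_i(\tau)$. Let $u_{i'',\tau'}$ have $\tau'=(Z',q)$ and level $\beta\le\alpha_i$, so that $i''\le i$. By (5) and Lemma 2, it suffices to show that $x[\tau']\ge\beta$.

If $Z\not\subseteq Z'$, then $x[\tau']=1$ by (i). Suppose that $Z\subseteq Z'$. Since $|P\setminus Z'|\ge g>j-1$, property (iii) gives $x[\tau']\ge\beta(i,j)$. If $i''<i$, then $\beta<\beta(i,j)$. If $i''=i$, then $c_i(\tau')\le c_i(\tau)=j$, and so $\beta\le\beta(i,j)$.

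*Step 4: $\mathcal K^\uparrow(a_iv_{i'})<\alpha_i$ for $i<i'$.* Take $\tau$ as in (4). In the middle of $w(\tau,c_{i'}(\tau))$, property (ii) gives
$$x[\tau]=\beta(i,c_{i'}(\tau))<\beta(i,c_i(\tau))\le\alpha_i.$$
By (5), the event $u_{i,\tau}$ violates (2) for $\alpha=\alpha_i$.

Since $\alpha_i=\alpha_i\wedge\alpha_{i'}$ for $i<i'$, Lemma 1 applies to the $D$ pairs $(a_i,v_i)$. ∎

Combining the three lemmas yields the result of this section.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge1$,*
$$(C_1\sqrt n)^{(2m-1)2^{n-1}}\le f_{\rm pl}(n,m)\le(C_2\sqrt n)^{(2m-1)2^{n-1}}.$$
*For $m=1$, the lower bound holds for nested pairs.*

This growth cannot be detected at any single level.

**Proposition 2.** *If $G$ is deterministic and $0<\alpha\le1$, then the cut $\{s:\mathcal K^\uparrow(s)\ge\alpha\}$ is generated by a crisp deterministic automaton with at most $m(m2^n+1)^n$ states.*

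*Proof.* We may assume that $\alpha\in V$. Store the plant state $q$ and the vector $x_t$, with each entry rounded down into $\{0\}\cup\{b_\tau(\alpha):\tau\text{ a test}\}$. For each $\beta>0$, the set $\{p:x_{ta}(p)\ge\beta\}$ is determined by $a$ and $\{p:x_t(p)\ge\beta\}$. So the stored data can be updated deterministically. Keep only the plant transitions of grade at least $\alpha$, and only the states in which $x_t[\tau]\ge b_\tau(\alpha)$ for all $\tau=(Z,q)$. By Lemma 3, the result generates the cut. ∎

**Remark 1.** For a one-state plant, every cut of $\mathcal K^\uparrow$ thus has an automaton with $2^{O(n^2)}$ states, while $\mathcal K^\uparrow$ itself may need $(\Theta(\sqrt n))^{2^{n-1}}$. The example uses doubly exponentially many grades and events. For fixed $m$ this is unavoidable, by Corollary 1 and the inequality $k\le|E|(n^2+m^2)+1$.

## V. Deterministic Specifications

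We now exchange the roles of the two automata. Let $f_{\rm sp}(n,m)$ be the supremum of $\operatorname{size}(\mathcal K^\uparrow)$ when $H$ is deterministic, again with arbitrary events and grades.

From here on we describe some controllable events by simultaneous assignments. For example, $y(q')\leftarrow(y(q_1)\wedge\gamma)\vee y(q_2)$ means that the transitions into $q'$ come from $q_1$ with grade $\gamma$ and from $q_2$ with grade $1$. An entry that is not assigned keeps its value through a loop of grade $1$. Uncontrollable events have only the transitions that are listed.

**Theorem 2.** *For $n\ge1$, $m\ge3$, and every integer $w$ with $1\le w\le m-2$,*
$$(nw)^{m-1-w}\le f_{\rm sp}(n,m)\le1+nm(nm+1)^m,$$
*and the lower bound holds for nested pairs. Consequently $f_{\rm sp}(n,m)=(nm)^{(1+o(1))m}$ as $m\to\infty$, uniformly in $n$.*

*Proof.* We begin with the upper bound. Let $\theta(p,q)$ be the greatest $\gamma\in V$ with $b_{(\{p\},q)}(\gamma)=0$. Let $\Lambda$ consist of $1$ and all the values $\theta(p,q)$. For $t\le s$, let $p_t$ be the state of $H$ after $t$, and obtain $\eta_t$ by rounding the entries of $y_t$ up into $\Lambda$. Use the states $(r_t,0,\eta_t,Y)$ with $Y_\tau=\{p_t\}$ for all $\tau$. There are at most $nm(nm+1)^m$ of them.

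Conditions V1) and V3) hold because $\mathcal K(s)\ge\alpha$. For V2), let $\gamma=\eta_{ta}(q')\in\Lambda$. Each $q$ has $\delta(q,a,q')\le\gamma$ or $y_t(q)\le\gamma$, and in the second case $\eta_t(q)\le\gamma$. Thus $\eta_t\circ a\le\eta_{ta}$. This also covers the first transition, since $y_\epsilon\le\eta_\epsilon$.

For V4), only the tests $\tau=(Z,q)$ with $p_t\in Z$ matter. For these, $b_\tau$ vanishes at all grades up to $\theta=\theta(p_t,q)$. Applying (3) to the test $(\{p_t\},q)$ gives $\alpha\wedge y_t(q)\le\theta$. Hence $\alpha\le\theta$ or $\eta_t(q)\le\theta$, and so $b_\tau(\alpha)=0$ or $b_\tau(\eta_t(q))=0$. Lemma 4 now gives the upper bound.

For the lower bound, put $g=m-1-w$. Let $P=\{1,\dots,n\}$ with $p_0=1$, and let $Q=\{0,R_1,\dots,R_g,F_1,\dots,F_w\}$ with $q_0=0$. Let $\Gamma$ be the set of the $nw$ distinct grades
$$\lambda(p,j)=\frac{(p-1)w+j}{nw}\qquad(p\in P,\ 1\le j\le w).$$
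For $1\le i\le g$, $1\le j\le w$, and $\gamma\in\Gamma$, there are the following events.

- The uncontrollable event $u_j$ leads in $H$ from each $p$ to $1$ with grade $\lambda(p,j)$. In $G$ it leads from $F_j$ to $0$ with grade $1$, and from $0$ to $0$ with grade $\lambda(1,j)$.
- The controllable event $a_{i,\gamma}$ performs $y(R_i)\leftarrow y(0)\wedge\gamma$ and leaves $x$ unchanged.
- The controllable event $a'_{i,\gamma}$, where $\gamma=\lambda(p,j)$, leads in $H$ from every state to $p$ with grade $1$. In $G$ it performs $y(F_j)\leftarrow(y(0)\wedge\gamma)\vee y(R_i)$, and $y(F_l)\leftarrow y(0)\wedge\lambda(p,l)$ for $l\ne j$.

The specification is deterministic and the pair is restarting. Every event preserves the following invariant. If $t$ leads $H$ to $p$, then $\mathcal H(t)\le y_t(0)$, and if $p\ne1$, then also $\mathcal H(t)\wedge\lambda(p,l)\le y_t(F_l)$ for all $l$. So the pair is nested.

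For $z\in\Gamma^g$, put $s_z=a_{1,z_1}\cdots a_{g,z_g}$ and $v_z=a'_{1,z_1}\cdots a'_{g,z_g}$. At the prefixes $t$ of $s_zv_{z'}$ we have $\mathcal H(tu_l)=\mathcal L(tu_l)$, except possibly in one situation. Just after $a'_{i,z'_i}$, where $z'_i=\lambda(p,j)$, we have
$$\mathcal H(tu_j)=z'_i,\qquad\mathcal L(tu_j)=z'_i\vee z_i.$$
By Lemma 2, $\mathcal K^\uparrow(s_zv_{z'})=1$ exactly when $z\le z'$. Lemma 1 gives $\operatorname{size}(\mathcal K^\uparrow)\ge(nw)^g$.

The asymptotic statement follows by taking $w=\lceil m/\log m\rceil$. ∎

## VI. Nondeterministic Plants and Specifications

When both automata may be nondeterministic, the number of grades can no longer be eliminated. Let $f(n,m,k)$ be the largest value of $\operatorname{size}(\mathcal K^\uparrow)$ over all event sets and all pairs with $|V|\le k+1$. We determine its exact degree of growth in $k$.

**Lemma 9.** *For $n,m\ge2$ and $k\ge1$, there is a nested pair with $V=\{0,1/k,\dots,1\}$ and $\operatorname{size}(\mathcal K^\uparrow)\ge(k+1)^{n+m-3}$. It has one uncontrollable event and $2(k+1)(n+m-3)$ controllable events.*

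*Proof.* Let $P=\{0,\dots,n-1\}$ and $Q=\{0,\dots,m-1\}$, both with initial state $0$. In both automata the uncontrollable event $u$ leads from $1$ to $0$ with grade $1$.

We regard $x(1),\dots,x(n-1),y(2),\dots,y(m-1)$ as $n+m-3$ registers. For each register and each $\gamma\in V$ there are two controllable events, a *load* and a *probe*.

| Register | Load $\gamma$ | Probe $\gamma$ |
|---|---|---|
| $x(1)$ | $x(1)\leftarrow x(0)\wedge\gamma$, $\ y(1)\leftarrow y(0)\wedge\gamma$ | $x(1)\leftarrow x(1)\wedge\gamma$, $\ y(1)\leftarrow y(0)\wedge\gamma$ |
| $x(i)$, $i\ge2$ | $x(i)\leftarrow x(0)\wedge\gamma$ | $x(1)\leftarrow x(i)\wedge\gamma$, $\ y(1)\leftarrow y(0)\wedge\gamma$ |
| $y(j)$, $j\ge2$ | $y(j)\leftarrow y(0)\wedge\gamma$ | $x(1)\leftarrow x(0)\wedge\gamma$, $\ y(1)\leftarrow(y(0)\wedge\gamma)\vee y(j)$ |

The pair is restarting. Every event preserves the conjunction of $x(1)\le y(1)$ and $x(i)\le x(0)\le y(0)$ for all $i$, so the pair is nested. By Lemma 2, a string of controllable events has grade $1$ in $\mathcal K^\uparrow$ exactly when $x_t(1)\ge y_t(1)$ at all its prefixes $t$.

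For $z\in V^{n+m-3}$, let $s_z$ load each register with its value in $z$. Let $v_z$ probe each register with its value in $z$, beginning with $x(1)$. Loads keep $x(1)=y(1)$, and probes change no register other than $x(1)$. Therefore $\mathcal K^\uparrow(s_zv_{z'})=1$ exactly when $z\ge z'$ on the registers of $H$ and $z\le z'$ on the registers of $G$. This relation is a partial order, so Lemma 1 applies. ∎

**Example 1.** Take $n=m=2$, and denote the load and probe events by $a_\gamma$ and $a'_\gamma$. Then $\mathcal K^\uparrow(a_\beta a'_\gamma)$ is $1$ if $\gamma\le\beta$, and is $\beta$ otherwise. With the grades $0,0.1,\dots,1$, these two-state automata already force at least $11$ states, whereas their product has $4$. Finer grades force arbitrarily many.

Corollary 1 has the exponent $n+m$. We save two coordinates because $x_t$ and $y_t$ each have an entry that is at least $\alpha$, whose exact value is irrelevant. We save a third by guessing approximations that only just pass the tests.

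**Lemma 10.** *For $n,m\ge2$ there is a constant $C(n,m)$ such that $f(n,m,k)\le C(n,m)(k+1)^{n+m-3}$ for all $k\ge1$.*

*Proof.* Put $d=n+m-2$ and $b^*_\tau(\gamma)=\max\{\gamma'\in V:b_\tau(\gamma')\le\gamma\}$. Let $\Phi$ consist of the identity on $V$, the constant map $1$, and all the maps $b_\tau$ and $b^*_\tau$. Thus $|\Phi|\le2m2^n+2$.

Call a list of $d$ grades *dependent* if one of its entries equals $\varphi(\gamma)$, where $\varphi\in\Phi$ and $\gamma$ is either $0$ or the entry in another position. This property is invariant under permutations. Call $(\xi,\eta)\in V^P\times V^Q$ dependent if both vectors have an entry $1$ and deleting one such entry from each leaves a dependent list. There are at most $nm\,d^2|\Phi|(k+1)^{d-1}$ dependent pairs. The number of possible components $r$ and $Y$ depends only on $n$ and $m$. By Lemma 4, it therefore suffices to find an $\alpha$-valid path on $s$ that uses only dependent pairs after the initial state.

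We use $r_t$ and $Y^t$ from Lemma 5. Obtain $\bar x_t$ and $\bar y_t$ from $x_t$ and $y_t$ by replacing every entry that is at least $\alpha$ by $1$. Working backwards through the nonempty prefixes of $s$, we construct dependent pairs $(\xi_t,\eta_t)$ with $\xi_t\le\bar x_t$ and $\eta_t\ge\bar y_t$.

Fix $t\le s$. Since $\mathcal K(t)\ge\alpha$, there are $p^*$ and $q^*$ with $\bar x_t(p^*)=\bar y_t(q^*)=1$. We form lists by deleting these two positions. If $t=s$, let $\Lambda=\{0,1\}$. If $ta\le s$, let $\Lambda$ consist of $0$, $1$, and the entries of $\xi_{ta}$ and $\eta_{ta}$. Obtain $\xi^\circ$ by rounding $\bar x_t$ down into $\Lambda$, and $\eta^\circ$ by rounding $\bar y_t$ up into $\Lambda$. We choose $(\xi_t,\eta_t)$ among the pairs with
$$\xi^\circ\le\xi\le\bar x_t,\qquad\bar y_t\le\eta\le\eta^\circ.\tag{6}$$

*Step 1: If $ta\le s$, every pair in (6) satisfies V2) with target $(\xi_{ta},\eta_{ta})$.* Let $\gamma=\xi_{ta}(p')$. Then $x_{ta}(p')\ge\alpha\wedge\gamma$, so some $p$ has $x_t(p)\wedge\delta_H(p,a,p')\ge\alpha\wedge\gamma$. It follows that $\bar x_t(p)\ge\gamma$. Since $\gamma\in\Lambda$, we get $\xi(p)\ge\gamma$. This proves the first inequality of V2).

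For the second, let $\gamma=\eta_{ta}(q')$. We may assume that $\gamma<\alpha$. Each $q$ has $\delta(q,a,q')\le\gamma$ or $y_t(q)\le\gamma$. In the latter case $\bar y_t(q)\le\gamma$, and hence $\eta(q)\le\gamma$.

This step also covers the first transition, because $(x_\epsilon,y_\epsilon)=(\bar x_\epsilon,\bar y_\epsilon)$. From now on let $t\neq\epsilon$.

*Step 2: The pair $(\xi^\circ,\eta^\circ)$ is dependent.* This is clear if its list contains $0$, $1$, or a repeated entry. Otherwise $t\ne s$, and the list consists of $d$ distinct elements of $\Lambda\setminus\{0,1\}$. It is then a permutation of the list of $(\xi_{ta},\eta_{ta})$, which is dependent.

*Step 3: Some dependent pair in (6) satisfies V4) together with $Y^t$.* The pair $(\bar x_t,\bar y_t)$ satisfies V4). For a test $(Z,q)$ this follows from Lemma 5 if $y_t(q)\ge\alpha$, and from (3) otherwise. Move from $(\xi^\circ,\eta^\circ)$ towards $(\bar x_t,\bar y_t)$, each time changing one entry to the adjacent element of $V$. Let $(\xi_t,\eta_t)$ be the first pair that satisfies V4). If no move was needed, it is dependent by Step 2.

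Otherwise the last move made V4) true for some test $\tau=(Z,q)$. The first two alternatives of V4) do not involve $\xi$ or $\eta$, so both are false for $\tau$. By Lemma 5, $y_t(q)<\alpha$, and thus $q\ne q^*$. Two cases arise.

Case 1: The move raised $\xi(p)$. Then $p\ne p^*$, and the old value was less than $b_\tau(\eta_t(q))$ while the new one is not. As the two values are adjacent in $V$, we have $\xi_t(p)=b_\tau(\eta_t(q))$.

Case 2: The move lowered $\eta(q)$. Then $\eta_t(q)=b^*_\tau(\xi_t[\tau])$. Since the third alternative of V4) failed before the move, $\xi_t[\tau]<1$. So $\xi_t[\tau]$ is $0$ or an entry of $\xi_t$ in a position other than $p^*$.

In both cases $(\xi_t,\eta_t)$ is dependent. ∎

Lemmas 9 and 10 give the following.

**Theorem 3.** *For all fixed $n,m\ge2$, we have $f(n,m,k)=\Theta(k^{n+m-3})$ as $k\to\infty$. The same holds when only nested pairs are allowed.*

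The event sets used so far grow with the parameters. We finish by showing that three events suffice to exceed every bound $2^{O(n+m)}$.

**Theorem 4.** *Let $H$ and $G$ have at most $N$ states each. Over any fixed event set, $\operatorname{size}(\mathcal K^\uparrow)\le N^{O(N)}$. With two controllable events and one uncontrollable event, there are nested pairs with $\operatorname{size}(\mathcal K^\uparrow)\ge N^{(1-o(1))N}$.*

*Proof.* The upper bound follows from Corollary 1, since $k\le2|E|N^2+1$.

For the lower bound, let $N$ be large. Let $k$ be the power of two with $N/(2\log N)<k\le N/\log N$, and let $g$ be the largest odd integer not exceeding $N-2k$. Both automata have the states $B_i$ for $0\le i<2k$ and $R_j$ for $0\le j<g$, with initial state $B_0$. The events act as follows.

- The controllable event $a$ leads from $B_i$ to $B_{(i+1)\bmod 2k}$ and from $R_j$ to $R_{(j+1)\bmod g}$, with grade $1$.
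- The controllable event $a'$ has a loop of grade $1$ at every state. It also leads from $B_i$ to $R_0$ with grade $\gamma_i=((i\bmod k)+1)/k$. This transition is present in $G$ for all $i$, and in $H$ only for $i<k$.
- The uncontrollable event $u$ leads from $R_0$ to $B_0$ with grade $1$.

The pair is restarting. It is nested because $H$ is obtained from $G$ by deleting transitions.

Since $2k$ and $g$ are coprime, for all $i$ and $j$ there is $l$ with $0\le l<2kg$, $l\equiv i\pmod{2k}$, and $l\equiv-j\pmod g$. Put $w_{i,j}=a^l\,a'\,a^{2kg-l}$. Within a concatenation of such strings, $w_{i,j}$ rotates the entry of $R_j$ into $R_0$, applies $a'$, and then restores both cycles. Its net effect is to replace $y(R_j)$ by $y(R_j)\vee\gamma_i$, and to do the same to $x(R_j)$ if $i<k$.

For $z=(z_0,\dots,z_{g-1})\in\{1,\dots,k\}^g$, let
$$s_z=\prod_{j=0}^{g-1}w_{z_j-1,\,j},\qquad v_z=\prod_{j=0}^{g-1}w_{k+z_j-1,\,j}.$$
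After $s_z$ we have $x(R_j)=y(R_j)=z_j/k$ for all $j$. If $z'\le z$, then $x_t=y_t$ at every prefix $t$ of $s_zv_{z'}$. If $z'_j>z_j$ for some $j$, then $y(R_0)>x(R_0)$ just after the corresponding occurrence of $a'$ in $v_{z'}$. By Lemma 2, $\mathcal K^\uparrow(s_zv_{z'})=1$ exactly when $z'\le z$. Lemma 1 gives $\operatorname{size}(\mathcal K^\uparrow)\ge k^g=N^{(1-o(1))N}$. ∎

## VII. Conclusion

We have determined how the size of the supremal controllable fuzzy sublanguage depends on the determinism of the plant and the specification. The bound $nm$ of [3] does not extend, even polynomially, when either assumption is dropped. Over unrestricted event sets and grades, a nondeterministic plant alone has a superexponential cost, and a nondeterministic specification alone has a doubly exponential cost. When both are nondeterministic, the numbers of states do not bound the cost at all. For nested pairs, the infimal controllable superlanguage needs at most $(n+1)m$ states in each of these cases [3].

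Two questions remain. For $m\ge2$, we do not claim that nested pairs attain the factor $2m-1$ in the exponent of Theorem 1, so the exact dependence on $m$ for such pairs is left open. It would also be of interest to find the leading constant in the exponent $\Theta(N\log N)$ for a fixed event set.
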